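# The Bit Size of Exact SONC and SAGE Decompositions in a Fixed Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long exact decompositions into sums of nonnegative circuits (SONC) and sums of AM/GM exponentials (SAGE) have to be. Fix $n\ge2$, and consider $n$-variate integer polynomials of degree at most $d$ in the interior of the respective cone, with coefficient bit size at most $\tau$, where $\tau\ge 8\binom{n+d}{n}$. We prove that the shortest rational decomposition has worst-case bit size $\tau\,2^{\Theta(d^n)}$. The same holds for the bit size of the distance to the boundary of the SAGE cone, which governs the running time of an algorithm of Magron, Seidler and de Wolff.

The lower bound is attained by short sums of squares which encode the arithmetic-geometric mean iteration. In three variables, we also obtain sums of squares with minimum $1$ and coefficients of $O(d^2)$ bits whose best SAGE bound is finite, but below $-2^{2^{\Omega(d^2)}}$.

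## 1. Introduction

In this paper, we ask how many bits are needed to *write down* a nonnegativity certificate based on the AM/GM inequality. When the number $n$ of variables is fixed, nonnegativity of an integer polynomial can be decided in time polynomial in the degree $d$ and the coefficient bit size $\tau$ [BPR06]. One might expect a convex relaxation of this problem to have exact certificates of polynomial size as well.

The two standard certificates of this type are *sums of nonnegative circuit polynomials* (SONC) [IdW16] and *sums of AM/GM exponentials* (SAGE) [CS16]. Both are computed numerically. Magron, Seidler and de Wolff [MSdW19] make the numerical output exact by the rounding-projection method of [PP08]. For an input with $t$ terms in the interior of the SAGE cone, they bound the number of arithmetic operations of their algorithm `intsage` by
$$O\big((\tau_{\rm SAGE}+\tau+t\log t)\,t^7\log t\big),$$
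where $\tau_{\rm SAGE}$ is the bit size of the distance to the boundary. A related procedure, based on binomial squares with rational exponents, is given in [MW23].

The size of $\tau_{\rm SAGE}$ is left open in [MSdW19]. The first arXiv version of that paper states the bound $O(\tau(4d+6)^{3n+3})$, which is polynomial for fixed $n$. The revised version drops this bound, and its conclusion anticipates a cost doubly exponential in $n$. It asks for a finer analysis of the distance and of the boolean running time. It also proposes to extend the optimization algorithms to *degenerate* inputs, which have non-square terms on a face of the Newton polytope missing the origin.

For sums of squares (SOS), upper bounds depending on a distance to the boundary are given in [DP23, GMV26]. Exponential lower bounds go back to Khachiyan's semidefinite program, see [PT21], and were carried over to constrained SOS proofs in [OD17, RW17]. These examples square a number repeatedly and spend a new variable on each squaring, so they give nothing when $n$ is fixed. We are not aware of an earlier superpolynomial lower bound on the bit size of SONC or SAGE decompositions in a fixed number of variables.

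We keep the idea of repeated squaring, but spend only a bounded piece of the Newton polytope on each step. The underlying geometry is due to Forsgård and de Wolff [FdW19]. They describe the boundary of the SONC cone by regular subdivisions, where circuits in different cells vanish at different points. We construct a subdivision along which these points follow Gauss's arithmetic-geometric mean iteration [BB87].

**Contributions.** Let $T=\binom{n+d}{n}$. In Section 3, we construct an integer polynomial in the interior of the SONC and SAGE cones, for all $n,k\ge2$, every multiple $d\ge16k+40$ of $4$, and every $\tau\ge 8T$. Both $\tau_{\rm SAGE}$ and the size of each of its rational SONC or SAGE decompositions exceed
$$\tau\,2^{\binom{n+k}{n}-6}.$$
This holds even if the summands may cancel and may have rational exponents. The polynomial has an SOS decomposition of size $O(\tau T)$.

In Section 4, we prove the upper bound $\tau\,2^{O(n^3T)}$ for both quantities and all interior inputs. Thus, for fixed $n\ge2$ and $\tau\ge8T$, the worst case is $\tau\,2^{\Theta(d^n)}$. In particular, no bound of the form $\tau d^{O(n)}$ holds, and no algorithm printing such decompositions in binary runs in polynomial time, even for $n=2$.

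In Section 5, we show that for degenerate inputs in three or more variables, *every* lower bound certified by SONC or SAGE can have exponentially many digits.

## 2. Preliminaries

We follow [MSdW19] for bit sizes. Thus $\tau(i)=\lfloor\log_2|i|\rfloor+1$ for a nonzero integer, $\tau(0)=1$, and $\tau(i/j)=\max\{\tau(i),\tau(j)\}$ for a reduced fraction. We denote the coefficients of $f$ by $f_\alpha$ and their largest bit size by $\tau(f)$. Put
$$\Delta=\{\alpha\in\mathbb N^n:|\alpha|\le d\},\qquad T=\#\Delta=\binom{n+d}{n},$$
where $|\alpha|=\alpha_1+\dots+\alpha_n$. For nonempty $A\subseteq\Delta$, let $\mathbb R^A$ be the space of polynomials with support in $A$, and let $\mathbf 1_A=\sum_{\alpha\in A}x^\alpha$. Interiors are topological interiors in $\mathbb R^A$.

### 2.1. SONC Polynomials

A *circuit function* has the form $g=\sum_j g_{\alpha(j)}x^{\alpha(j)}+g_\beta x^\beta$. Here the *outer* coefficients $g_{\alpha(j)}$ are positive, the $\alpha(j)$ are affinely independent, and the *inner* exponent $\beta$ has positive barycentric coordinates $\lambda_j$ with respect to them. Its *circuit number* is $\Theta_g=\prod_j(g_{\alpha(j)}/\lambda_j)^{\lambda_j}$. It is nonnegative on $\mathbb R^n_{>0}$ exactly when $g_\beta\ge-\Theta_g$.

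If all $\alpha(j)$ are even, then $g$ is a *circuit polynomial*. In that case the condition $|g_\beta|\le\Theta_g$ is sufficient for nonnegativity on $\mathbb R^n$, and it is necessary unless $\beta$ is even [IdW16].

Let $C_{\rm SONC}(A)$ be the cone generated by the nonnegative circuit polynomials and monomial squares in $\mathbb R^A$. We write $p\succeq q$ if $p-q$ is a sum of squares of real binomials and monomials. Such a sum is SONC.

### 2.2. SAGE Polynomials

We write signomials as finite sums $g=\sum_\alpha g_\alpha x^\alpha$ with real exponents, defined on $\mathbb R^n_{>0}$. A signomial is *AGE* if it is nonnegative and has at most one negative coefficient. The AGE elements of $\mathbb R^A$ generate the cone $C_{\rm SAGE}(A)\supseteq C_{\rm SONC}(A)$.

A *rational SAGE decomposition* of $f$ writes $f$ as a finite sum of AGE signomials with rational coefficients and rational exponents. The *size* of a summand is the sum of the bit sizes of its coefficients and of the coordinates of its exponents. The size of a decomposition is the sum of the sizes of its summands. Rational SONC decompositions and the certificates of [MW23] are special cases.

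The following result is needed only for the upper bound.

**Theorem 2.1** ([MCW21, Section 3]; see also [Wan18]). *Every $f\in C_{\rm SAGE}(A)$ is a sum of positive multiples of monomials and of AGE circuit functions in $\mathbb R^A$, such that each nonzero coefficient of a summand has the sign of the corresponding coefficient of $f$.*

For $f\in\mathbb R^A$, put
$$\varepsilon_A(f)=\sup\{\varepsilon: f-\varepsilon\mathbf 1_A\in C_{\rm SAGE}(A)\}.$$
The cone contains all polynomials with nonnegative coefficients. Hence $f$ is interior exactly when $\varepsilon_A(f)>0$, and then $\varepsilon_A(f)$ is its distance to the boundary in the maximum norm. In this case we set $\tau_{\rm SAGE}(f,A)=-\log_2\varepsilon_A(f)$.

For a convex function $u:\mathbb R^n\to\mathbb R$, define the linear functional $L_u(g)=\sum_\alpha g_\alpha e^{u(\alpha)}$. The next lemma is a form of the known description of the dual SAGE cone [CS16].

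**Lemma 2.2.**

1. *Let $g$ be AGE with $g_\alpha\ge0$ for $\alpha\ne\beta$, and let $z$ be a subgradient of $u$ at $\beta$. Then*
$$L_u(g)\ \ge\ e^{u(\beta)}\sum_\alpha g_\alpha e^{z\cdot(\alpha-\beta)}\ \ge\ 0 .$$
2. *For $f\in\mathbb R^A$, one has $\varepsilon_A(f)=\inf_u L_u(f)/L_u(\mathbf 1_A)$, where $u$ ranges over all convex functions.*

*Proof.* The first claim follows from $u(\alpha)\ge u(\beta)+z\cdot(\alpha-\beta)$. It gives the inequality "$\le$" in the second claim.

Let $v$ be a vector with positive entries in the dual cone of $C_{\rm SAGE}(A)$. Suppose that $\beta=\sum\lambda_\alpha\alpha\in A$ is a convex combination of other points of $A$. Then $\sum\lambda_\alpha x^\alpha/v_\alpha-x^\beta/\prod v_\alpha^{\lambda_\alpha}$ is AGE, so $\log v_\beta\le\sum\lambda_\alpha\log v_\alpha$. Thus $\log v$ agrees on $A$ with its lower convex envelope, and extends to a convex function on $\mathbb R^n$.

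Now let $\eta>\varepsilon_A(f)$. By separation, some nonzero $v$ in the dual cone satisfies $\langle f-\eta\mathbf 1_A,v\rangle\le0$. Its entries are nonnegative. For $s>0$, the vector $v+s(1,\dots,1)$ is positive and lies in the dual cone. Letting $s\to0$ shows that the infimum is at most $\eta$. ∎

## 3. Long Decompositions via the Arithmetic-Geometric Mean

In this section $n\ge2$, the degree $d\ge8$ is a multiple of $4$, and
$$W=\{w\in\mathbb N^n:|w|\le d/4\}.$$

### 3.1. Algorithm `agmpoly`

**Definition 3.1.** A *strip* is a sequence $E_0,Q_1,E_1,\dots,Q_m,E_m$ of unit edges $E_i$ and unit squares $Q_i$ of the grid $\mathbb Z^n$ with the following properties.

1. The edges $E_{i-1}$ and $E_i$ are distinct sides of $Q_i$.
2. The two vertices of $Q_i$ outside $E_{i-1}$ lie in none of $Q_1,\dots,Q_{i-1}$.
3. If $E_{i-1}$ and $E_i$ are perpendicular, then $Q_i$ is parallel to the plane spanned by $e_1,e_2$.

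A square with $E_{i-1}$ and $E_i$ perpendicular is called a *turn*.

**Lemma 3.2.** *If $k\ge0$ and $d\ge16k+40$, then there is a strip with vertices in $W$ and at least $\binom{n+k}{n}$ turns.*

We prove this lemma in Appendix A.1. Given a strip, we denote the endpoints of $E_{i-1}$ by $a_i,b_i$, for $i=1,\dots,m+1$. We denote the other two vertices of $Q_i$ by $a_i',b_i'$, labeled so that $a_i'-a_i=b_i'-b_i$.

**Algorithm 3.3.** `agmpoly`

**Require:** an integer $\tau\ge8T$, and a strip with vertices in $W$ and $M\ge4$ turns.

**Ensure:** $f\in\mathbb Z[x]$ with support in $\Delta$ and $\tau(f)\le\tau$.

1. $\sigma\gets\lceil\tau/4\rceil$, $\quad Q_*\gets$ the second to last turn, $\quad c\gets$ the center of $Q_*$
2. $h(y)\gets\|y-c\|_2^2-\frac12$, $\quad X_w\gets2^{-h(w)}x^w$ for $w\in W$
3. $q_0\gets X_{a_1}^2-(1+2^{-\sigma})X_{b_1}^2$
4. $q_i\gets X_{a_i'}^2+X_{b_i'}^2-2X_{a_i}X_{b_i}$ for $i=1,\dots,m$
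5. $q_{m+1}\gets X_{a_{m+1}}^2-X_{b_{m+1}}^2$
6. $\mathcal F\gets$ a forest of grid edges with vertex set $W$, each tree of which contains exactly one vertex of the strip
7. **return**
$$f=2^{2\sigma+T}\Big(16^mq_0^2+8\sum_{i=1}^m16^{m-i}q_i^2+q_{m+1}^2+\sum_{\{w,w'\}\in\mathcal F}(X_w^2-X_{w'}^2)^2\Big).\tag{3.1}$$

The forest in line 6 exists because the grid graph on $W$ is connected. On $W$, the function $h$ takes integer values between $0$ and $d^2/8$. Since $d^2/2\le T$, the coefficients of $f$ are integers.

The strip has $2m+2\le T$ vertices. So the absolute values of the coefficients inside the parentheses sum to at most $18\cdot16^m+4T<2^{2T+1}$. Hence $\tau(f)\le2\sigma+3T+1\le\tau$. Formula (3.1) consists of at most $T$ weighted squares, and all its weights and coefficients have bit size at most $\tau$.

Next we find values $\rho_w=e^{r(w)}$ for the $X_w$ at which all squares in (3.1) vanish, except $q_{m+1}^2$. Define
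$$\delta_0=\tfrac12\log(1+2^{-\sigma}),\qquad\delta_{j+1}=\tfrac12\log\cosh\delta_j .$$
Then $\delta_0\le2^{-\sigma}$ and $0<\delta_{j+1}\le\delta_j^2/4$. Set $r(a_1)=0$ and $r(b_1)=-\delta_0$. For $i=1,\dots,m$, define $r$ at the two new vertices of $Q_i$ by
$$r(a_i)-r(a_i')=r(b_i)-r(b_i')=\tfrac12\log\cosh\big(r(a_i)-r(b_i)\big).$$
Finally, let $r$ be constant on each tree of $\mathcal F$. Omitting the index $i$, we have
$$\frac{\rho_{a'}^2}{\rho_a^2}=\frac{\rho_{b'}^2}{\rho_b^2}=\frac{2\rho_a\rho_b}{\rho_a^2+\rho_b^2}.\tag{3.2}$$
This is the ratio of the geometric and the arithmetic mean of $\rho_a^2$ and $\rho_b^2$.

By construction, substituting $\rho_w$ for $X_w$ annihilates $q_0,\dots,q_m$ and the terms of the forest. The values of $r$ at the endpoints of $E_i$ differ by $\delta_j$, where $j$ is the number of turns among $Q_1,\dots,Q_i$. With $\omega=T\delta_0\le T4^{-T}$, we have
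$$-\omega\le r\le0,\qquad(d+1)\omega<10^{-3}.\tag{3.3}$$

We abbreviate $\delta=\delta_{M-2}$ and $\delta'=\delta_{M-1}$. These are the absolute slopes of $r$ in the two directions of $Q_*$. They satisfy
$$\delta\le2^{-\tau2^{M-4}}\le2^{-\tau},\qquad\delta'\le\delta^2/4.\tag{3.4}$$

### 3.2. Membership in the SONC Cone

Put $Y_w=X_w/\rho_w$. For a grid edge $E$ with endpoints $w,w'\in W$, put $B_E=(Y_w^2-Y_{w'}^2)^2$. The following lemma passes a binomial square from one side of $Q_i$ to the others.

**Lemma 3.4.** *Let $1\le i\le m$, and let $\Sigma_i$ be the sum of $B_E$ over the three sides $E\ne E_{i-1}$ of $Q_i$. Then*
$$8q_i^2+10B_{E_{i-1}}\succeq\Sigma_i .$$

*Proof.* We omit the index $i$ on the vertices. Adjacent sides of $Q_i$ are orthogonal, so $h(a)+h(b')=h(b)+h(a')$. Hence $Y_aY_{b'}=Y_bY_{a'}$. Set
$$\xi=\frac{Y_b}{Y_a},\qquad\theta=\frac{Y_{a'}^2}{Y_a^2},\qquad\mu=\frac{\rho_a^2}{\rho_a^2+\rho_b^2},\qquad\nu=1-\mu .$$
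By (3.2), we have $q_i=2\rho_a\rho_bY_a^2\,q$ with $q=\theta(\mu+\nu\xi^2)-\xi$. Let
$$U=(\theta-\xi)^2,\qquad V=(\theta\xi-1)^2,\qquad B=(1-\xi^2)^2 .$$
Then
$$B_{E_{i-1}}=Y_a^4B,\qquad\Sigma_i=Y_a^4\big((1+\xi^4)(\theta-1)^2+\theta^2B\big).$$
Expanding both sides verifies the three identities
$$\begin{aligned}
q^2+\mu\nu B&=(\mu+\nu\xi^2)(\mu U+\nu V),\\
U+V&=(1+\xi^2)(\theta-1)^2+2\theta(\xi-1)^2,\\
U+\xi^2V+B&=\theta^2B+V+\xi^2U .
\end{aligned}$$

Let $Z=(1+\xi^2)(U+V)$. We have $\mu,\nu\ge\frac13$ by (3.3), and $\mu\nu\le\frac14$. The identities therefore give, in order,
$$9q^2+\tfrac94B\succeq Z,\qquad Z\succeq(1+\xi^4)(\theta-1)^2,\qquad Z+B\succeq\theta^2B .$$
The binomials being squared here involve only the monomials $\xi^j\theta^{l/2}$ with $0\le j,l\le2$. Multiplied by $Y_a^2$, each of these is a product of two of $Y_a,Y_b,Y_{a'},Y_{b'}$. So we obtain a relation between polynomials in $x$:
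$$18Y_a^4q^2+\tfrac{11}2B_{E_{i-1}}\succeq\Sigma_i .$$
Multiplying it by $\frac{16}9\rho_a^2\rho_b^2\in[1,\frac{16}9]$ yields the claim. ∎

**Proposition 3.5.** *There is $\eta>0$ with $f\succeq\eta(1+x_1^d+\dots+x_n^d)$. The polynomial $f$ lies in the interior of $C_{\rm SONC}(\Delta)$, and in the interior of $C_{\rm SAGE}(A)$ whenever $\operatorname{supp}f\subseteq A\subseteq\Delta$.*

*Proof.* We have $q_0^2=B_{E_0}$. By Lemma 3.4,
$$16^mq_0^2+8\sum_{i=1}^m16^{m-i}q_i^2\ \succeq\ 16^mB_{E_0}+\sum_{i=1}^m16^{m-i}\big(\Sigma_i-10B_{E_{i-1}}\big).$$
On the right, $B_{E_{i-1}}$ has weight $16^{m-i+1}-10\cdot16^{m-i}\ge1$. So every side of a square of the strip occurs with weight at least $1$. An edge $E=\{w,w'\}$ of $\mathcal F$ contributes $\rho_w^4B_E$ inside the parentheses of (3.1).

Let $\mathcal E$ consist of all sides of squares of the strip and all edges of $\mathcal F$. We obtain $f\succeq\Phi\big((Y_w^2)_{w\in W}\big)$ for the quadratic form
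$$\Phi(s)=\sum_{\{w,w'\}\in\mathcal E}(s_w-s_{w'})^2+(\rho_a^2s_a-\rho_b^2s_b)^2,$$
where $a,b$ are the endpoints of $E_m$. The graph $(W,\mathcal E)$ is connected and $\rho_a\ne\rho_b$, so $\Phi$ is positive definite.

We now use a standard argument, compare [BCPT05]. The matrix of $\Phi$ is irreducible and has nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its least eigenvalue $\lambda>0$ has a positive eigenvector $v$. Comparing coefficients gives
$$\Phi(s)-\lambda\sum_ws_w^2=\sum_{\{w,w'\}\in\mathcal E}|\Phi_{ww'}|\,v_wv_{w'}\Big(\frac{s_w}{v_w}-\frac{s_{w'}}{v_{w'}}\Big)^2 .$$
Thus $f\succeq\lambda\sum_wY_w^4$. The first claim follows, since $W$ contains $0$ and all points $\frac d4e_j$.

By the AM/GM inequality, $1+\sum_jx_j^d\pm x^\alpha$ is SONC for each $\alpha\in\Delta$. Hence $f$ is interior to $C_{\rm SONC}(\Delta)$, and so to $C_{\rm SAGE}(\Delta)$. Finally, Lemma 2.2 gives $\varepsilon_A(f)\ge\varepsilon_\Delta(f)>0$. ∎

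### 3.3. Bit Size of the Decompositions

No point $x$ satisfies $X_w=\rho_w$ for all $w$. However, a single functional $L_u$ performs this substitution on every square and edge at once. We obtain it by perturbing the usual lifting of the grid to a paraboloid.

**Lemma 3.6.** *There is a convex function $u:\mathbb R^n\to\mathbb R$ with the following properties.*

1. *Let $F$ be a square of the strip or a grid edge with endpoints in $W$. For any vertices $w_1,\dots,w_4$ of $F$, repetitions allowed,*
$$L_u(X_{w_1}X_{w_2}X_{w_3}X_{w_4})=\rho_{w_1}\rho_{w_2}\rho_{w_3}\rho_{w_4}.$$
2. *There is $z=(z_1,z_2,0,\dots,0)$ with $\{|z_1|,|z_2|\}=\{\delta,\delta'\}$ such that $z$ and $z+\delta e_j$, for $3\le j\le n$, are subgradients of $u$ at every $\beta\in4Q_*$. Moreover, $e^{u(\beta)}\ge\frac12$ at these points.*

*Proof.* For $F$ as in the first claim, with center $c_F$, put
$$h_F(y)=\|y-c_F\|_2^2-\tfrac14\dim F .$$
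This function vanishes at the vertices of $F$ and is at least $1$ at all other lattice points.

Let $r_F$ be the affine function which agrees with $r$ at the vertices of $F$ and is constant in the directions orthogonal to $F$. For squares, it exists by (3.2). Define
$$\psi_F=(h-h_F)\log2+r_F+\omega\operatorname{dist}(\,\cdot\,,\operatorname{aff}F),\qquad\psi=\max_F\psi_F .$$
Since $h-h_F$ is affine, each $\psi_F$ is convex, and it is affine on $F$.

At a vertex $w$ of $F$, we have $\psi_F(w)=h(w)\log2+r(w)$. Now let $w\in W$ lie outside $F$. The partial derivatives of $r_F$ are at most $\omega$ in absolute value, and $W$ has $\ell_1$-diameter $d/2$. By (3.3),
$$\psi_F(w)\le(h(w)-1)\log2+d\omega<h(w)\log2+r(w).$$
Hence $\psi=h\log2+r$ on $W$. The convex function $\psi\ge\psi_F$ agrees with $\psi_F$ at the vertices of $F$, so $\psi=\psi_F$ on all of $F$.

Put $u(\alpha)=4\psi(\alpha/4)$. For vertices of $F$, we get $u(w_1+\dots+w_4)=\sum_j\psi(w_j)$. This proves the first claim.

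For $F=Q_*$, we have $h=h_F$, so $\psi_F=r_F+\omega\operatorname{dist}(\cdot,\operatorname{aff}F)$. Let $z$ be the gradient of $r_F$. As $\delta\le\omega$, the listed vectors are subgradients of $\psi_F$, and hence of $\psi$, at each point of $F$. They are therefore subgradients of $u$ on $4F$. There we also have $u\ge-4\omega$. ∎

By the first claim, only $q_{m+1}^2$ contributes to $L_u(f)$. With $a,b$ the endpoints of $E_m$, the estimates (3.4) give
$$0<L_u(f)=2^{2\sigma+T}(\rho_a^2-\rho_b^2)^2\le2^\tau\cdot4\delta_M^2\le2^\tau\delta'^4\le\delta^3\delta'^2 .\tag{3.5}$$

**Theorem 3.7.** *Let $f$ be the output of* `agmpoly` *for $\tau\ge8T$ and a strip with $M\ge4$ turns.*

1. *Whenever $\operatorname{supp}f\subseteq A\subseteq\Delta$, one has $\tau_{\rm SAGE}(f,A)\ge\tau2^{M-4}$.*
2. *Every rational SAGE decomposition of $f$ has a summand of size greater than $\tau2^{M-6}$.*

*If $k\ge2$ and $d\ge16k+40$, then one can take $M\ge\binom{n+k}{n}$.*

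*Proof.* The last assertion is Lemma 3.2.

Let $Q_*=Q_i$ and $\beta=a_i+b_i+2a_i'$. The point $\beta/4$ lies in the relative interior of $Q_*$, hence in no other grid square or edge. So only $q_i^2$ contributes to $f_\beta$, and $f_\beta<0$. By Lemma 2.2 and (3.5),
$$\varepsilon_A(f)\le e^{-u(\beta)}L_u(f)\le\delta .$$
With (3.4), this proves the first claim.

Now consider a rational SAGE decomposition of $f$. Some summand $g$ has $g_\beta<0$. Being nonnegative, $g$ has another exponent $\alpha^*$. Let $H=2^{\operatorname{size}(g)}\ge64$. The definition of size gives the following bounds.

- The coefficients of $g$ have a common denominator at most $H$, and $\sum_\alpha|g_\alpha|\le H$.
- For each exponent $\alpha$ of $g$, one has $\|\alpha-\beta\|_1\le H$, and each nonzero coordinate of $\alpha-\beta$ has absolute value at least $1/H$.

By (3.4), it suffices to show that $H^4\delta>1$. Suppose that $H^4\delta\le1$.

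If $\alpha^*$ and $\beta$ differ in one of the first two coordinates, put $\zeta=z$. Otherwise put $\zeta=z+\delta e_j$, where $\alpha_j^*\ne\beta_j$. Let $y_\alpha=\zeta\cdot(\alpha-\beta)$. Then
$$|y_\alpha|\le H\delta\le1\ \text{ for all exponents }\alpha\text{ of }g,\qquad|y_{\alpha^*}|\ge\delta'/H .$$
The second estimate is clear if the scalar product has one nonzero term. Otherwise it has two, and $|y_{\alpha^*}|\ge\delta/H-H\delta'\ge\delta/(2H)\ge\delta'/H$.

Let $G(s)=\sum_\alpha g_\alpha e^{s\cdot(\alpha-\beta)}$, which is nonnegative on $\mathbb R^n$. The functional $L_u$ is nonnegative on all other summands. So Lemmas 2.2 and 3.6, together with (3.5), give
$$G(\zeta)\le2L_u(g)\le2L_u(f)\le2\delta^3\delta'^2 .\tag{3.6}$$
Using $|e^y-1|\le2|y|$ for $|y|\le1$, we obtain
$$0\le G(0)\le G(\zeta)+2H^2\delta<1/H .$$
But $G(0)=\sum_\alpha g_\alpha$ has denominator at most $H$. Therefore $G(0)=0$. Since $G\ge0$, also $\nabla G(0)=0$.

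Finally, $e^y-1-y\ge y^2/3$ for $|y|\le1$, so
$$G(\zeta)=\sum_{\alpha\ne\beta}g_\alpha\,(e^{y_\alpha}-1-y_\alpha)\ \ge\ \frac{g_{\alpha^*}\,y_{\alpha^*}^2}{3}\ \ge\ \frac{\delta'^2}{3H^3}\ \ge\ \delta\,\delta'^2 .$$
This contradicts (3.6). ∎

Appendix A.2 works out the bivariate case.

## 4. Bounding the Distance via Regular Subdivisions

In this section $n,d\ge1$ are arbitrary, and implied constants are absolute unless stated otherwise. We use quantifier elimination in the following form.

**Theorem 4.1** ([BPR06, Theorem 14.16]). *Let a subset of $\mathbb R$ be defined by an existential formula with $N$ quantified variables, whose polynomials have degree at most $2$ and integer coefficients of bit size at most $\tau'$. Then it is defined by a quantifier-free formula whose polynomials have integer coefficients of bit size $\tau'2^{O(N)}$.*

The inequalities defining the dual SAGE cone have degree up to $d^n$. Eliminating quantifiers from them directly would lose a factor $\log d$ in the exponent. We avoid this loss by passing to a single subdivision and describing it with small relations.

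### 4.1. Reduction to a Critical Value

Let $\mathcal K\subset\mathbb R^\Delta$ be the cone of restrictions to $\Delta$ of convex functions. It is polyhedral, since it is a projection of the cone defined by the inequalities $u(\alpha)\ge u(\beta)+z_\beta\cdot(\alpha-\beta)$.

Let $\mathcal P$ be a subdivision of $\operatorname{conv}\Delta$ into $n$-dimensional lattice polytopes. We denote by $\Lambda(\mathcal P)\subseteq\mathbb R^\Delta$ the space of vectors which are affine on $P\cap\mathbb Z^n$ for each $P\in\mathcal P$.

**Lemma 4.2.** *For each $f\in\mathbb R^A$, there are such a subdivision $\mathcal P$ and a nonempty set $S\subseteq A$ for which $\varepsilon_A(f)$ is a critical value of the function*
$$\varphi(u)=\sum_{\alpha\in S}f_\alpha e^{u(\alpha)}\Big/\sum_{\alpha\in S}e^{u(\alpha)}$$
*restricted to $\Lambda(\mathcal P)$.*

*Proof.* Write $\varepsilon=\varepsilon_A(f)$. Choose a minimizing sequence $u_j\in\mathcal K$ in Lemma 2.2, normalized by $\sum_Ae^{u_j(\alpha)}=1$. We may assume that $e^{u_j}$ converges on $A$ to a vector $v$. Let $S$ be the support of $v$. The projection of $\mathcal K$ to $\mathbb R^S$ is closed, so some $u^*\in\mathcal K$ equals $\log v$ on $S$. Then $\varphi(u^*)=\varepsilon$.

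For $u\in\mathcal K$ and $s>0$, we have
$$\sum_{\alpha\in A}(f_\alpha-\varepsilon)\,e^{u(\alpha)+su_j(\alpha)}\ge0 .$$
Letting $j\to\infty$ and then $s\to0$ gives $\varphi(u)\ge\varepsilon$. Thus $u^*$ minimizes $\varphi$ on $\mathcal K$.

Let $\mathcal P$ consist of the maximal domains of linearity of the lower convex envelope of $u^*$. For each $P\in\mathcal P$, the affine function agreeing with $u^*$ on $P\cap\mathbb Z^n$ is strictly smaller than $u^*$ on $\Delta\setminus P$. These strict inequalities persist for $u\in\Lambda(\mathcal P)$ near $u^*$. Such a $u$ is a maximum of affine functions, so it lies in $\mathcal K$. Hence $u^*$ is a local minimum of $\varphi$ on $\Lambda(\mathcal P)$. ∎

**Lemma 4.3.** *The space $\Lambda(\mathcal P)^\perp$ has a basis of integer vectors whose nonzero entries have total bit size $O(n^3T)$.*

*Proof.* Let $V_P=n!\operatorname{vol}(P)$, so that $\sum_PV_P=d^n$. In each $P\cap\mathbb Z^n$, choose a maximal *Sidon set* $S_P$. This means that different unordered pairs from $S_P$, repetitions allowed, have different sums. By Blichfeldt's inequality, $2P$ contains at most $2^nV_P+n$ lattice points. Hence
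$$\#S_P\le(2^{n+2}V_P)^{1/2}.$$

By maximality, each other lattice point $\alpha$ of $P$ satisfies $\alpha+s=s'+s''$ or $2\alpha=s+s'$, with $s,s',s''\in S_P$. We call these affine dependencies *short*. Each has total bit size at most $4$.

Next, fix $n+1$ affinely independent lattice points of $P$. For each $s\in S_P$ not among them, Cramer's rule gives an affine dependency between $s$ and these points. We call it *long*. It has at most $n+2$ nonzero entries. They are normalized volumes of simplices in $P$ up to sign, hence integers of absolute value at most $V_P$.

A vector orthogonal to the long dependencies agrees on $S_P$ with an affine function. If it is also orthogonal to the short ones, it agrees with this function on all of $P\cap\mathbb Z^n$. So the dependencies of all cells span $\Lambda(\mathcal P)^\perp$. Select a basis among them. It has at most $T$ elements.

Each short dependency, and each long one from a cell with $V_P\le(2n)^{4n}$, has total bit size $O(n^3)$. For the remaining cells, $V_P^{3/4}\le(2n)^{-n}V_P$. All their long dependencies together have bit size at most
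$$\sum_{V_P>(2n)^{4n}}(2^{n+2}V_P)^{1/2}(n+2)\log_2(2V_P)=O\big(n2^{n/2}(2n)^{-n}d^n\big)=O(d^n/n^n).$$
This is $O(T)$, since $T\ge d^n/n!$. ∎

### 4.2. Worst-Case Bit Size

**Theorem 4.4.** *Let $A\subseteq\Delta$, and let $f\in\mathbb R^A$ have integer coefficients with $\tau(f)\le\tau$.*

1. *If $f$ is interior to $C_{\rm SAGE}(A)$, then $\tau_{\rm SAGE}(f,A)\le\tau2^{O(n^3T)}$.*
2. *If $f$ is interior to $C_{\rm SAGE}(A)$, respectively $C_{\rm SONC}(A)$, then it has a rational SAGE, respectively SONC, decomposition of size $\tau2^{O(n^3T)}$.*

*Proof.* Take $\mathcal P$ and $S$ from Lemma 4.2, and a basis $\gamma^{(1)},\dots,\gamma^{(J)}$ from Lemma 4.3. Let $\chi_S$ be the indicator function of $S$. Consider the following system in $v\in\mathbb R^\Delta_{>0}$, $\mu\in\mathbb R^J$ and $\eta\in\mathbb R$:
$$\prod_\alpha v_\alpha^{\gamma^{(j)}_\alpha}=1\quad(1\le j\le J),\qquad\chi_S(\alpha)(f_\alpha-\eta)v_\alpha=\sum_j\mu_j\gamma^{(j)}_\alpha\quad(\alpha\in\Delta).$$
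The first equations say that $\log v\in\Lambda(\mathcal P)$. The entries of each $\gamma^{(j)}$ sum to zero, so summing the second equations gives $\eta=\varphi(\log v)$. They then say that the gradient of $\varphi$ is orthogonal to $\Lambda(\mathcal P)$.

The set of $\eta$ for which the system is solvable is therefore the set of critical values of $\varphi$ on $\Lambda(\mathcal P)$. It contains $\varepsilon_A(f)$. It is semialgebraic, and it has measure zero by Sard's theorem, so it is finite.

By repeated squaring and Lemma 4.3, the system can be written with quadratic equations in $O(n^3T)$ variables. Its coefficients have bit size $O(\tau+n\log d)$. Apply Theorem 4.1. An isolated point of the resulting set is a root of one of the nonzero polynomials in the formula. So $\varepsilon_A(f)>0$ is a root of a nonzero integer polynomial with coefficient bit size $\tau2^{O(n^3T)}$. Cauchy's root bound proves the first claim.

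For the second claim, let $\hat f=f$ in the SAGE case. In the SONC case, obtain $\hat f$ from $f$ by replacing $f_\alpha$ with $-|f_\alpha|$ whenever $\alpha$ is not even.

Then $\hat f$ is interior to $C_{\rm SAGE}(A)$ also in the SONC case. To see this, decrease the coefficients of $f$ at even exponents by a small $\epsilon>0$, and increase the absolute values of the others by $\epsilon$. Take a SONC decomposition of the result, and make all inner coefficients at non-even exponents nonpositive. This gives an element of $C_{\rm SAGE}(A)$ which is coefficientwise at most $\hat f-\epsilon\mathbf 1_A$.

By the first claim, we can choose $\epsilon=2^{-N}<\min\{1,\varepsilon_A(\hat f)\}$ with $N\le\tau2^{O(n^3T)}$. Decompose $\hat f-\epsilon\mathbf 1_A$ as in Theorem 2.1. By Carathéodory's theorem, $T$ summands suffice. Round all their coefficients up to multiples of $\epsilon/T$. The summands remain AGE, and their sum is coefficientwise at most $\hat f$.

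At each exponent with $\hat f_\alpha>0$, add a monomial to make up the difference. At each other exponent $\beta$, only nonpositive inner coefficients occur, and their sum is at most $-|f_\beta|$. Multiply them by a common rational factor in $[-1,1]$ so that they sum to $f_\beta$. This preserves the inequalities $|g_\beta|\le\Theta_g$.

In the SONC case, all outer exponents and all monomial summands are even. We obtain the required decomposition, with at most $2T$ summands and coefficients of bit size $O(\tau+N+\log T)$. ∎

**Corollary 4.5.** *Let $n\ge2$, $d\ge88$ and $\tau\ge8T$. Consider all $A\subseteq\Delta$ and all integer polynomials with $\tau(f)\le\tau$ in the interior of $C_{\rm SAGE}(A)$. The largest value of $\tau_{\rm SAGE}(f,A)$ and the largest size of a shortest rational SAGE decomposition are both*

1. *$\tau\,2^{\Theta(d^n)}$, with constants depending only on $n$;*
2. *$\tau\,2^{T^{\Theta(1)}}$, with absolute constants.*

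*The same estimates hold for rational SONC decompositions in the interior of $C_{\rm SONC}(A)$.*

*Proof.* The upper bounds follow from Theorem 4.4 and $n\le T$. For the lower bounds, let $k=\lfloor(d-40)/16\rfloor\ge3$ and $K=\binom{n+k}{n}\ge10$. Apply Proposition 3.5 and Theorem 3.7 in degree $16k+40$.

We have $d\le35k$, so $K-6=\Omega(d^n)$ for fixed $n$. Moreover, every monomial of degree at most $d$ is a product of $35$ monomials of degree at most $k$. Hence $T\le K^{35}$, and $K-6\ge K^{1/2}\ge T^{1/70}$. ∎

## 5. Exact Optimization with Degenerate Terms

In optimization, one may settle for a weaker bound in exchange for a shorter certificate. This works under the assumption in [MSdW19, Section 3] that every non-square term is covered by a circuit through the origin. Let us first recall why.

Suppose that a circuit has inner coefficient at most $2^\tau$ in absolute value, and nonconstant outer coefficients at least $\epsilon\in(0,1]$. Let $\lambda_0>0$ be the barycentric coordinate of the origin. By the circuit number criterion, the constant term
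$$(2^\tau/\epsilon)^{1/\lambda_0}\tag{5.1}$$
makes it nonnegative. For an integer polynomial with $t$ terms in $n$ variables, we can take $\epsilon=1/t$. Cramer's rule and Hadamard's inequality give $\lambda_0\ge d^{-n}$. So some certified lower bound has bit size $O(d^n(\tau+\log t))$.

Without the assumption, this fails.

**Theorem 5.1.** *Let $n,k\ge2$, let $d\ge16k+40$ be a multiple of $4$, and let $\tau\ge8\binom{n+d}{n}$. There is $p\in\mathbb Z[x_0,\dots,x_n]$ of degree $d$ with $\tau(p)\le\tau$ and the following properties.*

1. *The polynomial $p-1$ is a sum of at most $T+1$ weighted squares of polynomials with at most three terms, with rational data of bit size at most $\tau$. The minimum of $p$ is $1$.*
2. *The polynomial $p-C$ is SONC for some $C\in\mathbb Q$.*
3. *If $p-C$ is a sum of AGE signomials, then*
$$C\le-2^{\tau2^{K-4}},\qquad\text{where } K=\binom{n+k}{n}.$$

*Proof.* Let $f$ be the output of `agmpoly` with $M\ge K$. Put $y=X_{e_1}/X_{\mathbf 0}=2^{2c_1-1}x_1$. The exponent $2c_1-1$ is an integer between $0$ and $d/2$. Define
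$$p=1+x_0^{d-8}\,y^2(y-2x_0)^4+x_0^d\,f(x_1/x_0,\dots,x_n/x_0).$$
The three parts are homogeneous of degrees $0$, $d-2$ and $d$. The middle one is the square of a trinomial and has coefficients at most $2^{3d+5}<2^\tau$ in absolute value. Together with (3.1) and $p(0)=1$, this gives the first claim.

Homogenizing Proposition 3.5 shows that the leading form of $p$ is $\succeq\eta\sum_{j=0}^nx_j^d$. Each term of degree $d-2$ can thus be covered by a circuit through the origin, with a sufficiently large constant term. This proves the second claim.

For the third claim, let $u$ be the function of Lemma 3.6 and $\kappa=2^{4h(\mathbf 0)}\ge1$. Since $X_{2e_1}/X_{e_1}=y/4$, we have
$$y^j=\kappa X_{\mathbf 0}^{4-j}X_{e_1}^j\quad(0\le j\le4),\qquad y^j=4^{j-4}\kappa X_{e_1}^{8-j}X_{2e_1}^{j-4}\quad(4\le j\le8).$$
Lemma 3.6 and (3.3) give $0<L_u(1)\le\kappa$ and
$$L_u\big(y^2(y-2)^4\big)=L_u(16y^2-32y^3+24y^4-8y^5+y^6)\le\kappa(56-64e^{-4\omega})\le-7\kappa .$$

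Let $R=L_u(f)^{-1/d}>1$. We apply Lemma 2.2 to the convex function $u(\alpha)+(\alpha_0+\dots+\alpha_n)\log R$ on $\mathbb R^{n+1}$. If $p-C$ is a sum of AGE signomials, then
$$0\le(1-C)L_u(1)-7\kappa R^{d-2}+1 .$$
Hence $1-C\ge6R^{d-2}$. By (3.5),
$$C\le-R^{d/2}=-L_u(f)^{-1/2}\le-1/\delta .$$
The claim follows from (3.4). ∎

For fixed $n$, the bit size $\tau2^{\Omega(d^n)}$ in this theorem is optimal among polynomials whose dehomogenized leading form is interior to $C_{\rm SAGE}(\Delta)$. Indeed, by Theorem 4.4, each lower-order term can then be covered with $\log_2(1/\epsilon)\le\tau2^{O(d^n)}$ and $\lambda_0\ge1/d$ in (5.1).

## 6. Conclusion and Outlook

For coefficient bit sizes $\tau\ge8T$, our results limit improvements of [MSdW19] in three ways.

1. The parameter $\tau_{\rm SAGE}$ has worst-case order $\tau2^{\Theta(d^n)}$ for every fixed $n\ge2$. For $d=n$, it can be doubly exponential in $n$.
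2. The shortest rational certificates are just as long in the worst case. Better solvers, other rounding schemes and larger supports cannot avoid this.
3. For degenerate inputs in three or more variables, the certified bound itself can have exponentially many digits.

These statements concern binary encodings and decompositions of the input itself. They do not cover multipliers, changes of variables, or numbers encoded by straight-line programs.

Two cases remain open. Our construction needs coefficients of about $T$ bits, and we do not know the worst case for bounded coefficients. It also needs two-dimensional cells. For $n=1$, Theorem 4.4 gives $\tau2^{O(d)}$, and we do not know whether a polynomial bound holds.

## References

[BB87] J. M. Borwein and P. B. Borwein. *Pi and the AGM*. Wiley, 1987.

[BCPT05] E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.* 405, 2005.

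[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

[CS16] V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. *SIAM J. Optim.* 26, 2016.

[DP23] M. M. Davis and D. Papp. Rational dual certificates for weighted sums-of-squares polynomials with boundable bit size. arXiv:2305.19039.

[FdW19] J. Forsgård and T. de Wolff. The algebraic boundary of the SONC cone. arXiv:1905.04776.

[GMV26] N. Gärtner, V. Magron, and F. Vallentin. Sums of squares in polynomial time. arXiv:2606.25118.

[IdW16] S. Iliman and T. de Wolff. Amoebas, nonnegative polynomials and sums of squares supported on circuits. *Res. Math. Sci.* 3, 2016.

[MCW21] R. Murray, V. Chandrasekaran, and A. Wierman. Newton polytopes and relative entropy optimization. *Found. Comput. Math.* 21, 2021. arXiv:1810.01614.

[MSdW19] V. Magron, H. Seidler, and T. de Wolff. Exact optimization via sums of nonnegative circuits and sums of AM/GM exponentials. arXiv:1902.02123.

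[MW23] V. Magron and J. Wang. SONC optimization and exact nonnegativity certificates via second-order cone programming. *J. Symbolic Comput.* 115, 2023. arXiv:2012.07903.

[OD17] R. O'Donnell. SOS is not obviously automatizable, even approximately. *ITCS*, 2017.

[PP08] H. Peyrl and P. A. Parrilo. Computing sum of squares decompositions with rational coefficients. *Theoret. Comput. Sci.* 409, 2008.

[PT21] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041.

[RW17] P. Raghavendra and B. Weitz. On the bit complexity of sum-of-squares proofs. *ICALP*, 2017.

[Wan18] J. Wang. Nonnegative polynomials and circuit polynomials. arXiv:1804.09455.

## Appendix A

### A.1. Proof of Lemma 3.2

Call a vertex of a lattice path a *corner* if a step $\pm e_1$ and a step $\pm e_2$ meet there. We first construct a self-avoiding path $\pi(n,k)$ in $\{z\in\mathbb N^n:|z|\le2k+4\}$ which has at least $\binom{n+k}{n}$ corners, and whose endpoints satisfy $|z|\le2k+3$.

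For $n=2$, let $l\in\{k+1,k+2\}$ be even, and consider the grid $\{0,\dots,l\}\times\{0,\dots,l-1\}$. Traverse its first two rows from $(0,0)$ to $(l,1)$ by the steps up, right, down, right, …, up. Take one step up, traverse the next two rows from right to left in the same way, and continue.

The path has $l^2/2$ horizontal steps, and each lies between two vertical steps. So it has at least $l^2\ge\binom{k+2}{2}$ corners. All its points satisfy $|z|\le2l-1\le2k+3$.

For $n>2$, place $\pi(n-1,k-j)$ in the hyperplane $z_n=2j$, for $j=0,\dots,k$. Join the end of the $j$-th path to the start of the next one through the connected set
$$\{z\in\mathbb N^n:z_n=2j+1,\ z_1+\dots+z_{n-1}\le2(k-j)+3\}.$$
The bounds on $|z|$ are preserved. The number of corners is at least
$$\sum_{j=0}^k\binom{n-1+k-j}{n-1}=\binom{n+k}{n}.$$

Now replace each vertex $z$ of $\pi(n,k)$ by the unit square $D_z$ with vertices
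$$(2z_1,2z_2,z_3,\dots,z_n)+\{0,\ e_1,\ e_2,\ e_1+e_2\}.$$
These squares are pairwise disjoint. Their vertices satisfy $|w|\le4k+10\le d/4$, so they lie in $W$.

For each step from $z$ to $z'$, we insert a connecting square. If the step is $\pm e_1$ or $\pm e_2$, it joins the facing sides of $D_z$ and $D_{z'}$. Otherwise it joins a side of $D_z$ to its translate in $D_{z'}$. Of the four choices, we exclude the side through which $D_z$ was entered, and the side of $D_{z'}$ forced by the next step, if there is one. Finally, choose unused sides of the first and last squares as $E_0$ and $E_m$.

Each connecting square adds two vertices of the next $D_{z'}$, and $D_{z'}$ adds the other two. No connecting square is a turn, while $D_z$ is a turn for every corner $z$. This is the required strip. ∎

### A.2. An Example in Two Variables

The simplest strip is the staircase
$$Q_{2j+1}=[j,j+1]^2,\qquad Q_{2j+2}=[j+1,j+2]\times[j,j+1],$$
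entered through the bottom side of $Q_1$. Every square is a turn, and line 4 of `agmpoly` gives
$$\begin{aligned}
q_{2j+1}&=X_{(j,j+1)}^2+X_{(j+1,j+1)}^2-2X_{(j,j)}X_{(j+1,j)},\\
q_{2j+2}&=X_{(j+2,j)}^2+X_{(j+2,j+1)}^2-2X_{(j+1,j)}X_{(j+1,j+1)} .
\end{aligned}$$
The staircase has $d/4-1$ turns in $W$, so it already forces decompositions of size $2^{\Omega(d)}$.

The strip of Appendix A.1 with $l=10$ has at least $100$ turns and fits into $W$ for $d=160$. Here $\#W=861$ and $T=13041$, and we may take $\tau=8T=104328$. The output is a bivariate polynomial of degree $160$ in the interior of the SONC cone. It is a weighted sum of at most $861$ squares of binomials and trinomials. By Theorem 3.7, each of its rational SONC or SAGE decompositions has more than $\tau2^{94}>2^{110}$ bits.
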